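# A Square-Root Law for Evaluating Many Boolean Functions in Deep ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

High-precision weights allow a ReLU network of constant fan-in and size $O(2^{n/2})$ to compute any boolean function of $n$ bits (He & Papakonstantinou, 2024). Such a network spends its entire size on one output bit. We show that this expense can be shared among exponentially many outputs. We prove three results.

(1) Arbitrary functions $f_1,\dots,f_q$ on separate inputs of $n_1,\dots,n_q$ bits can be computed together in constant fan-in and size $O\big(\sqrt{\sum_i 2^{n_i}}+\sum_i n_i\big)$. The individual costs $2^{n_i/2}$ combine by their Euclidean norm instead of their sum.

(2) Any one function can be evaluated on $q$ inputs in constant fan-in and size $O(2^{n/2}+qn^3)$. The size previously known for one evaluation therefore suffices for $2^{n/2}/n^3$ evaluations. With unrestricted fan-in, $O(2^{n/3}+qn^4)$ neurons suffice.

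(3) The bound in (1) is optimal up to a constant factor for every list of arities. In (2), only the powers of $n$ that multiply $q$ can be improved.

## 1. Introduction

A long weight can hold many bits, and a deep network can read them one at a time. This *bit extraction* method underlies the quadratic VC-dimension bounds of Koiran & Sontag (1997) and Bartlett et al. (1998; 2019), and the memorization results of Vardi et al. (2022) and Yang & Yang (2026). The main theorem of He & Papakonstantinou (2024, Theorem 4.1) applies it to truth tables. It gives every $f:\{0,1\}^n\to\{0,1\}$ a ReLU network of constant fan-in and size $O(2^{n/2})$, constructible in time $2^{O(n)}$.

By the VC-dimension bound of Goldberg & Jerrum (1995), this size cannot be lowered. We show that much more can be computed within it. The known construction selects one weight, extracts $2^{n/2}$ bits, and discards all but one. We arrange for a single extraction to answer exponentially many queries, even when the answers lie in different weights.

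**Theorem 1 (informal).** *Any collection of boolean functions can be computed by one ReLU network whose size is of the order of the number of input bits plus the square root of the total length of the truth tables.*

The theorem of He and Papakonstantinou is the case of one function. For $q$ unrelated functions of $n$ bits, the best earlier bound that we know is $O(q2^{n/2})$, from $q$ separate networks. Theorem 1 gives $O(\sqrt q\,2^{n/2}+qn)$. Once $q\ge 2^n/n^2$, each function costs $O(n)$ edges, the price of reading its input. Boolean circuits allow no comparable saving, since counting forces $\Omega(q2^n/(n+\log q))$ gates.

When the functions coincide, the factor $\sqrt q$ disappears too.

**Theorem 2 (informal).** *A ReLU network of constant fan-in and size $O(2^{n/2})$ can evaluate any given function on $2^{n/2}/n^3$ arbitrary inputs at once. With unrestricted fan-in, $O(2^{n/3})$ neurons can evaluate it on $2^{n/3}/n^4$ inputs.*

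Results of this type are called mass production theorems. For boolean circuits, Uhlig (1992) obtains $2^{o(n/\log n)}$ evaluations in size $O(2^n/n)$. The multiselection circuits of Holmgren & Rothblum (2024) give $q$ evaluations in size $O(2^n+qn^3)$, and Theorem 2 replaces the first term by its square root. Combining multiselection with ordinary bit extraction does not achieve this. If $W$ weights are shared but each query performs its own extraction, the cost is of order at least $W+q2^n/W\ge 2\sqrt{q2^n}$. At $q=2^{n/2}/n^3$ that is $2^{3n/4-o(n)}$.

**Theorem 3 (informal).** *Theorem 1 is optimal up to a constant factor, even against networks with arbitrary real weights. Theorem 2 has the optimal size and neuron count, and its numbers of evaluations are optimal up to factors polynomial in $n$.*

Theorem 3 uses the counting method of Goldberg & Jerrum (1995). Our contribution is in the upper bounds, and we make two remarks about them.

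First, for one input, the neuron bound $O(2^{n/3})$ is a short combination of bit extraction with a dense lookup layer, as used for example by Yun et al. (2019). The content of Theorem 2 is that the additional evaluations are free. We claim no improvement in depth or in weight length.

Second, several of our tools come from cryptography. Gentry & Ramzan (2005) encode a database by Chinese remaindering, and Groth et al. (2010) retrieve several records from such an encoding. Kushilevitz & Ostrovsky (1997) address a database as a matrix. Packing values into the slots of a polynomial follows Smart & Vercauteren (2014), and the rounded complex version follows Cheon et al. (2017). To our knowledge, using these encodings to share one bit extraction among many queries is new.

Section 2 fixes the models and Section 3 builds the gadgets. Sections 4, 5 and 6 prove the three theorems in order.

## 2. Definitions and Notation

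We write $[K]=\{0,\dots,K-1\}$, and $\mathbf 1[P]$ for the indicator of a predicate $P$. Logarithms are binary, and bit strings are identified with integers. The function $f_1\times\dots\times f_q$ maps $(x_1,\dots,x_q)$ to $(f_1(x_1),\dots,f_q(x_q))$. If every $f_i$ equals $f$, we write $f^{\times q}$. All implied constants are absolute.

### 2.1. ReLU Networks and Programs

We use the model of He & Papakonstantinou (2024). A *ReLU network* is a directed acyclic graph with real edge weights, whose sources hold the input bits and the constant $1$. Every other vertex is a *neuron*, which applies $\sigma(t)=\max(t,0)$ to the weighted sum of its predecessors. The outputs are distinct designated neurons, and they must take the required values exactly.

We describe networks by programs.

**Definition 2.1.** A *program* starts with registers holding the input bits and $1$. It executes a fixed sequence of instructions, each of which fills a new real register with one of the following:

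- a *linear combination* $\alpha v+\beta w$ of two registers, where $\alpha,\beta$ are fixed dyadic rationals;
- a *test* $\mathbf 1[v\ge0]$;
- a *switch* $e\cdot v$, where the register $e$ holds a bit on every input.

Tests and switches are the *nonlinear* instructions.

### 2.2. Size and Cost

The *size* of a network is its number of edges. At constant fan-in, size and neuron count agree up to a constant factor. The *cost* of a program is its number of instructions.

## 3. Gadgets for Computing with Long Numbers

**Lemma 3.1.** *Suppose a program has cost $S$, has $U$ nonlinear instructions, and outputs $q$ bits. Its function is computed by a ReLU network of fan-in $3$ and size $O(S+q)$, and by a ReLU network with at most $2U+q$ neurons. Both can be constructed in time polynomial in the description of the program.*

*Proof.* Let all constants be multiples of $2^{-\lambda}$ with absolute value at most $2^\lambda$, and put $C=2^{(\lambda+1)S}$. Every register holds a multiple of $1/C$ in $[-C,C]$. Hence
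$$\mathbf 1[v\ge0]=\sigma(Cv+1)-\sigma(Cv),\qquad e\cdot v=\sigma(v+2Ce-C)-Ce.$$
Every register is therefore a fixed linear combination of the sources and at most $2U$ neurons. One more neuron per output gives the second network.

For the first network, represent each computed register $v$ by a neuron with value $v+C\ge0$. By the same identities, each instruction takes at most three neurons of fan-in at most $3$. □

Equality tests of integers and conditional swaps have constant cost. Selecting one of $s$ registers by its index costs $O(s)$. In the next lemma, note that the cost of a product depends on only one of its factors.

**Lemma 3.2.** *Let a register hold $a\in[0,2^\ell)$.*

1. *The binary digits of $\lfloor a\rfloor$ can be computed at cost $O(\ell)$.*
2. *If $a$ is an integer, then $av$ can be computed at cost $O(\ell)$ for any register $v$. So can the quotient and remainder of $a$ by any integer register $d\ge1$.*
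3. *For integer registers $a,g,d\in[2^\ell]$ with $d\ge1$, the value $a^g\bmod d$ can be computed at cost $O(\ell^2)$.*

*Proof.* For $j=\ell-1,\dots,0$, set $e_j=\mathbf 1[a\ge2^jd]$ and replace $a$ by $a-2^je_jd$. This produces the digits of the quotient and leaves the remainder. Taking $d=1$ proves the first claim. The digits of $a$ then give $av=\sum_j2^je_jv$. The last claim follows by repeated squaring. □

Given $K$ *cells* and registers holding *addresses* $a_1,\dots,a_m\in[K]$, we define two operations:
$$\text{gather}:\ (v_a)_{a\in[K]}\mapsto(v_{a_i})_{i\le m},\qquad \text{scatter}:\ (c_i)_{i\le m}\mapsto\Big(\sum_{i:\,a_i=a}c_i\Big)_{a\in[K]}.$$

**Lemma 3.3.** *Gather and scatter have programs of cost $O((K+m)\log(K+m))$.*

*Proof.* There are polynomial-time constructible sorting networks on $s$ items with $O(s\log s)$ comparators (Ajtai et al., 1983). A comparator on records of $O(1)$ registers has constant cost.

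Create a record with key $2a$ for each cell $a$, and one with key $2a_i+1$ for each $i$. Each record also carries its original position and its given value, or $0$ if it has none. Sort by key. To gather, scan forward and copy each cell's value into the odd-key records that immediately follow it. To scatter, scan backward, add up each run of odd-key records, and deposit the sum in the cell that precedes the run. Finally, sort by original position. □

Both of our constructions access their tables through the following lemma.

**Lemma 3.4.** *Fix a $K\times K$ integer matrix $\Theta$. Given registers $c_i$ and addresses $a_i,b_i\in[K]$, all the values*
$$y_i=\sum_jc_j\,\Theta(a_j,b_i)$$
*can be computed by one scatter, $O(K^2)$ linear instructions, and one gather.*

*Proof.* Scatter the $c_j$ to the addresses $a_j$, obtaining $(u_a)$. Compute $v_b=\sum_a\Theta(a,b)u_a$ for every $b$. Gather at the addresses $b_i$. □

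We will combine these values into the single number
$$Z=\sum_ic_iy_i=\sum_{i,j}c_ic_j\,\Theta(a_j,b_i).\tag{1}$$

## 4. Unrelated Functions Cost the Square Root of Their Total Table Length

**Theorem 4.1 (restatement of Theorem 1).** *Let $f_i:\{0,1\}^{n_i}\to\{0,1\}$ with $n_i\ge1$ for $i=1,\dots,q$, and let $N=\sum_i2^{n_i}$. Then $f_1\times\dots\times f_q$ is computed by a ReLU network of fan-in $3$ and size*
$$O\Big(\sqrt N+\sum_in_i\Big).$$
*The network can be constructed in time $N^{O(1)}$.*

**Overview of the construction.** We give each table its own root of unity. The matrix entry $\Theta(a,b)$ is a polynomial whose values at these roots encode the $(a,b)$-entries of all the tables. The multiplier $c_t$ nearly vanishes at every root except the $t$-th. At that root, only the term $i=j=t$ of (1) matters. Thus $Z$ contains every requested answer, although it is longer than one matrix entry by only a constant factor. We store polynomials as long numbers, extract the digits of $Z$ once, and separate the answers with a Fourier transform.

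**Lemma 4.2.** *Fix tables $T_t:[K]^2\to[2^\ell]$ for $t\in[m]$, where $\ell\ge1$. Given addresses $(a_t,b_t)$, all $m$ values $T_t(a_t,b_t)$ can be computed at cost*
$$O\big(K^2+m\ell+m\log(K+m)\big).$$

*Proof.* Pad $m$ to a power of two, let $\omega$ be a primitive complex $m$-th root of unity, and put $\Delta=2^{\ell+7}m^3$.

*Encoding.* For $g\in[0,G]^m$, the polynomial
$$\sum_{k\in[m]}\Big(\frac1m\sum_{t\in[m]}g_t\omega^{-tk}\Big)z^k$$
takes the value $g_t$ at $\omega^t$, and its coefficients have modulus at most $G$. Multiply it by $\Delta$ and replace each coefficient by a Gaussian integer at distance at most $1$. The resulting polynomial $F_g$ has coefficients of modulus at most $\Delta G+1$, and
$$|F_g(\omega^t)/\Delta-g_t|\le m/\Delta\le1\qquad\text{for all }t.$$
Let $c_t(z)$ be the encoding of the $t$-th unit vector. Let $\Theta_{a,b}(z)$ be the encoding of $(T_t(a,b))_{t\in[m]}$. Define
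$$Z(z)=\sum_{i,j\in[m]}c_i(z)\,c_j(z)\,\Theta_{a_j,b_i}(z).$$

At $z=\omega^t$, the $(i,j)$ term divided by $\Delta^3$ equals
$$(\mathbf 1[i=t]+\epsilon_1)(\mathbf 1[j=t]+\epsilon_2)(T_t(a_j,b_i)+\epsilon_3)$$
with $|\epsilon_1|,|\epsilon_2|,|\epsilon_3|\le m/\Delta$. Expanding gives seven error terms, each of modulus at most $2^\ell m/\Delta$. Summing over the $m^2$ pairs, we obtain
$$\big|Z(\omega^t)/\Delta^3-T_t(a_t,b_t)\big|\le7\cdot2^\ell m^3/\Delta<1/8.\tag{2}$$

The polynomial $Z$ has degree less than $3m$. Each of its coefficients is a sum of at most $m^4$ products of three coefficients. It is therefore a Gaussian integer of modulus at most $H=8m^4\Delta^32^\ell$. Put $B=4H$. This is a power of two with $\log B=O(\ell+\log m)$.

The program is Algorithm 1. Its constants include the Gaussian integers $c_t(B)$ and $\Theta_{a,b}(B)$. A complex number occupies two registers, which changes the cost of Lemma 3.4 by a constant factor.

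> **Algorithm 1.** One lookup in each of $m$ tables
>
> **Input:** $(a_t,b_t)$ for $t\in[m]$. **Output:** $T_t(a_t,b_t)$ for $t\in[m]$.
>
> 1. Compute $Z(B)$ by Lemma 3.4 and (1).
> 2. Add $2H\sum_{k<3m}B^k$ to its real and imaginary parts. Extract their base-$B$ digits and subtract $2H$ from each digit. This gives the coefficients of $Z$.
> 3. Reduce $Z$ modulo $z^m-1$ and evaluate it at all $\omega^t$ by the radix-two fast Fourier transform.
> 4. Divide the real parts by $\Delta^3$, add $1/2$, and take integer parts.

*Correctness.* In Step 2 the shifted coefficients lie in $[H,3H]\subset[0,B)$, so they are exactly the digits.

In Step 3 the roots of unity must be replaced by dyadic constants. Choose each within distance $\eta=1/(32Hm^2)$. Every output of the transform is a sum of $m$ terms. Each term is a coefficient of modulus at most $3H$ times at most $\log m$ roots. The output therefore changes by at most
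$$3Hm\big((1+\eta)^{\log m}-1\big)\le3Hm^2\eta<1/8.$$
Together with (2), this shows that Step 4 returns the exact table entries.

*Cost.* Step 1 costs $O(K^2+(K+m)\log(K+m))=O(K^2+m\log(K+m))$. Steps 2, 3 and 4 cost $O(m\log B)$, $O(m\log 2m)$ and $O(m\ell)$, respectively. □

*Proof of Theorem 4.1.* Put $R=\sqrt N$. We may assume $R\ge2$. Call $f_i$ *small* if $2^{n_i}\le R$, and *large* otherwise.

Suppose there are $q_n$ small functions of arity $n$. Divide them into groups of $2^n$, with at most one incomplete group. Lemma 4.2, with $K=2^{\lceil n/2\rceil}$ and $\ell=1$, handles a group of $m$ functions at cost $O(2^n+mn)$. Arity $n$ thus costs $O(2^n+q_nn)$. Summing over $n\le\log R$ gives $O(R+\sum_in_i)$.

The number $q'$ of large functions is less than $R$, and each has $n_i>\log R$. Choose powers of two $K$ and $\ell$ with
$$R\le K^2<4R,\qquad \log R\le\ell<2\log R.$$
Cut each large truth table into pieces of $K^2\ell$ bits, padding it if it is shorter. Regard each piece as a table $[K]^2\to[2^\ell]$. The number of pieces is $m\le R/\log R+q'$, so
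$$m\le2R,\qquad m\log R\le R+\sum_in_i.$$
The input of $f_i$ specifies a piece, an address $(a,b)$, and a digit position. Supply $(a,b)$ to every piece of $f_i$, and apply Lemma 4.2 to all $m$ pieces together. Then select the required piece and digit for each function. The cost is $O(R+m\log R+\sum_i n_i)=O(R+\sum_in_i)$.

All constants can be computed in time $N^{O(1)}$, and Lemma 3.1 completes the proof. □

**Remark.** Consider a circuit of depth $d$ with $w$ wires, whose gates are arbitrary boolean functions with truth tables of total length $N$. Applying Theorem 4.1 to each layer, and then the Cauchy–Schwarz inequality, gives an equivalent ReLU network of size $O(\sqrt{dN}+w)$.

## 5. Exponentially Many Evaluations of a Function Cost as Much as One

**Theorem 5.1 (restatement of Theorem 2).** *For every $f:\{0,1\}^n\to\{0,1\}$ and every $q\ge1$, the function $f^{\times q}$ is computed by*

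1. *a ReLU network of fan-in $3$ and size $O(2^{n/2}+qn^3)$, constructible in time $(q2^n)^{O(1)}$;*
2. *a ReLU network with $O(2^{n/3}+qn^4)$ neurons.*

**Overview of the construction.** Cutting $f$ into pieces as in Section 4 fails, because all queries may fall into one piece. We instead give every table entry its own prime, and the network builds the multipliers $c_i$ from the primes of the entries actually requested. To find those primes, it looks them up in a table half as long, by the same method. This recursion resembles the position maps of oblivious RAM (Shi et al., 2011).

We may assume that $n$ is sufficiently large. By splitting and padding the batch, we may also assume that $q\le2^n$ is a power of two. Chebyshev's estimates provide distinct primes
$$p_x\in(2^{2n},2^{3n}),\qquad x\in[2^n],$$
and a sieve finds them in time $2^{O(n)}$. We first treat the primes of the queries as given.

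**Lemma 5.2.** *Fix $k\le n$, a table $T:[2^k]\to[2^{6n}]$, and a power of two $K$ with $K^2\le2^k$. Given $x_1\le\dots\le x_q$ in $[2^k]$ and the primes $p_{x_i}$, all the values $T(x_i)$ can be computed by:*

- *one scatter and one gather, each with $K$ cells and $q$ addresses;*
- *$O(K^2)$ linear instructions; and*
- *$O(n2^k/K^2+qn^2)$ further instructions.*

*Proof.* Put $s=2^k/K^2$. Let $a(x)$ and $b(x)$ be the first two groups of $\log K$ bits of $x\in[2^k]$. Each pair $(a,b)$ arises from $s$ values of $x$. By the Chinese remainder theorem, there are integers $0\le\Theta(a,b)<2^{9ns}$ with
$$\Theta(a(x),b(x))\equiv T(x)\pmod{p_x^3}\qquad\text{for all }x.$$
Call $i$ a *leader* if $i=1$ or $x_i\ne x_{i-1}$. The program is Algorithm 2.

> **Algorithm 2.** Many lookups in one table
>
> **Input:** sorted $x_1,\dots,x_q$ and their primes. **Output:** $T(x_1),\dots,T(x_q)$.
>
> 1. Set $\mu_i=p_{x_i}^3$ for leaders, and $\mu_i=1$ otherwise.
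> 2. Compute $P=\prod_i\mu_i$, all $c_i=P/\mu_i$, and $D=\sum_ic_i$.
> 3. Compute the $y_i$ of Lemma 3.4, with $a_i=a(x_i)$ and $b_i=b(x_i)$.
> 4. Compute $Z=\sum_ic_iy_i$.
> 5. Compute $Z\bmod\mu_i$ and $D\bmod\mu_i$ for all $i$.
> 6. Set answer $i$ to $ZD^{g_i}\bmod\mu_i$, where $g_i=p_{x_i}^3-p_{x_i}^2-2$.
> 7. Scanning forward, give each non-leader the answer of its predecessor.

*Correctness.* Let $i$ be a leader. Then $\mu_i$ divides $c_j$ for every $j\ne i$, and $\mu_i$ is coprime to $c_i$. By (1),
$$Z\equiv c_i^2\,T(x_i),\qquad D\equiv c_i\pmod{\mu_i}.$$
Since $g_i+2=\varphi(\mu_i)$, Euler's theorem gives $ZD^{g_i}\equiv T(x_i)\pmod{\mu_i}$. As $T(x_i)<2^{6n}<\mu_i$, answer $i$ is correct. Step 7 corrects the remaining answers.

*Cost.* We use product and remainder trees (Borodin & Moenck, 1974). Place the indices $i$ at the leaves of a complete binary tree. Let $P_v$ be the product of the $\mu_i$ below a node $v$. If $v$ has $d$ leaves below it, then $P_v<2^{9nd}$. For children $u,w$ of $v$, use the recurrences
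$$P_v=P_uP_w,\qquad P/P_u=(P/P_v)\,P_w,\qquad Z_v=Z_uP_w+Z_wP_u.$$
The first runs upward from the leaves. The second runs downward from the value $1$ at the root and produces the $c_i$. The third runs upward from the values $y_i$. It gives $Z_v=\sum_{i\text{ below }v}y_iP_v/\mu_i$, which is $Z$ at the root.

Every multiplication at $v$ has one factor of $O(nd)$ bits. By Lemma 3.2 it costs $O(nd)$, however long the other factor is. Each level of the tree costs $O(qn)$, and there are at most $n+1$ levels. So Steps 2 and 4 cost $O(qn^2)$.

We have $0\le Z\le q^2P^22^{9ns}$ and $D\le qP$. Reducing both modulo $P$ therefore costs $O(ns+qn)$. Passing from residues modulo $P_v$ to residues modulo $P_u$ and $P_w$ costs $O(nd)$. Hence Step 5 costs $O(ns+qn^2)$. Step 6, performed on the residues, costs $O(qn^2)$. Steps 1 and 7 and the computation of the addresses cost $O(qn)$. □

*Proof of Theorem 5.1(1).* Put $k_0=n-\lfloor\log n\rfloor$. For $x\in[2^{k_0}]$, let the digits of $T_{k_0}(x)$ list the at most $n$ values of $f$ on inputs with prefix $x$. For $0\le k<k_0$, define
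$$T_k(x)=2^{3n}p_{2x}+p_{2x+1},\qquad x\in[2^k].$$
All these tables take values in $[2^{6n}]$.

Sort the inputs, keeping their original positions. Let $x_i^{(k)}$ be the $k$-bit prefix of the $i$-th sorted input. For every $k$ these prefixes are sorted as well.

We apply Lemma 5.2 to $T_0,\dots,T_{k_0}$ in turn. At level $0$ every prefix is $0$, and its prime $p_0$ is a constant. At a level $k<k_0$, the answer $T_k(x_i^{(k)})$ contains the primes of both extensions of $x_i^{(k)}$. The next input bit selects the prime of $x_i^{(k+1)}$ at cost $O(n)$. After level $k_0$, select the required digit of each answer and undo the sort.

Put $M_k=n2^k$, and note that $M_{k_0}<2^{n+1}$. At level $k$, take the largest power of two $K$ with $K^2\le\min(2^k,\sqrt{M_k})$. Then
$$M_k/K^2\le4\max(n,\sqrt{M_k}).$$
By Lemma 3.3, the scatter and gather cost $O(K^2+qn)$. The total cost is thus
$$\sum_{k=0}^{k_0}O\big(\sqrt{M_k}+qn^2\big)=O(2^{n/2}+qn^3).$$
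The matrices can be computed in time $2^{O(n)}$, and Lemma 3.1 applies. □

When only neurons are counted, linear instructions are free. We can then afford a larger $K$, provided that we remove the logarithmic factor on $K$ in Lemma 3.3. We do so by peeling hash tables, in the manner of Goodrich & Mitzenmacher (2011).

**Lemma 5.3.** *For $K,q\le2^n$, gather and scatter with $K$ cells and $q$ addresses have programs with $O(K+qn^3)$ nonlinear instructions.*

*Proof.* We construct gather and then obtain scatter from it.

*Hash functions.* Say that $h:[K]\to[256q]$ *isolates* $a\in A$ if no other element of $A$ has the same image. Fix $A\subseteq[K]$ with $1\le|A|=s\le q$, and choose $h$ uniformly. If fewer than half the elements are isolated, then at least $s/4$ elements collide with a smaller element of $A$. Exposing the hash values in order bounds the probability of this by $2^s256^{-s/4}=2^{-s}$.

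There are at most $2^{ns}$ sets of size $s$, and $\sum_{s\ge1}2^{ns}2^{-(n+2)s}<1$. We can therefore fix $n+2$ functions such that, for every such $A$, one of them isolates at least half of $A$.

*Preparation.* Sort the addresses, and call the first of each run of equal addresses a leader. Divide $[K]$ into $\lceil K/n\rceil$ blocks of at most $n$ consecutive cells. On blocks, Lemma 3.3 costs $O(K+qn)$.

Each leader scatters $2^{a_i\bmod n}$ to its block, and each non-leader scatters $0$. The digits of the sums are the bits $e_a=\mathbf 1[a\text{ is requested}]$. Extract them and form all products $e_av_a$. This costs $O(K+qn)$.

For each block, fix an $O(n^3)$-bit constant that lists all hash values of its cells. Gathering these constants and extracting their digits gives every hash value of every $a_i$, at cost $O(K+qn^3)$.

*Peeling.* Initially $w_i=0$ for all $i$, and all leaders are unfinished. A finished leader will have $w_i=v_{a_i}$. A *pass* with hash function $h$ computes
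$$G_t=\sum_{a:\,h(a)=t}e_av_a-\sum_{i:\,h(a_i)=t}w_i,\qquad t\in[256q].$$
The first sum uses only linear instructions, and the second is a scatter. The value $G_t$ is the sum of $v_{a_i}$ over the unfinished leaders with $h(a_i)=t$. Another scatter counts these leaders. After gathering the sums and counts, every unfinished leader whose count is $1$ sets $w_i=G_{h(a_i)}$ and finishes.

By Lemma 3.3, a pass uses $O(qn)$ nonlinear instructions. An isolated element stays isolated when others are removed, so one sweep through the $n+2$ functions at least halves the number of unfinished leaders. After $n+1$ sweeps none remain. Copy the answers to the non-leaders and undo the sort. This gives gather within the stated bound.

*Scatter.* Every control bit above depends only on the addresses. Once these bits are computed, the part of the program that handles $(v_a)$ is a linear circuit whose edges are labeled by constants or control bits. Each entry of its matrix is a sum, over paths, of products of labels. Reversing all edges therefore transposes the matrix, and it preserves the number of switches. The transpose of gather is scatter. □

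*Proof of Theorem 5.1(2).* Use the same recursion, with Lemma 5.3 in place of Lemma 3.3. At level $k$, take the largest power of two $K$ with $K^2\le\min(2^k,M_k^{2/3})$. Then $K\le M_k^{1/3}$ and $M_k/K^2\le4\max(n,M_k^{1/3})$. The level has $O(M_k^{1/3}+qn^3)$ nonlinear instructions. Summing over $k$ and applying Lemma 3.1 gives $O(2^{n/3}+qn^4)$ neurons. □

## 6. Lower Bounds that Hold for Arbitrary Real Weights

**Theorem 6.1 (restatement of Theorem 3).** *The following hold for ReLU networks with arbitrary real weights and arbitrary fan-in.*

1. *For all $n_1,\dots,n_q\ge1$, some $f_1\times\dots\times f_q$ with these arities requires size $\Omega\big(\sqrt{\sum_i2^{n_i}}+\sum_in_i\big)$.*
2. *For all $n,q\ge1$, some $f^{\times q}$ with $f$ of arity $n$ requires size $\Omega(2^{n/2}+qn)$, and some requires $\Omega(2^{n/3}+q)$ neurons.*

*Proof.* We use the bound of Warren (1968), in the form of Anthony & Bartlett (1999, Theorem 8.3). If $F_1,\dots,F_s$ are real polynomials of degree at most $d$ in $E\le s$ variables, then the vector $(\mathbf 1[F_j>0])_j$ takes at most $2(2esd/E)^E$ values.

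Fix a graph with $E$ edges and $U$ neurons, and fix $M$ inputs. Given an input and a guess of which neurons are positive, the weighted sum entering any neuron is a polynomial of degree at most $U$ in the weights. This gives at most $MU2^U$ polynomials, which we repeat if there are fewer than $E$. Their signs determine, in topological order, which neurons are actually positive. Hence they determine all boolean outputs. As the weights vary, the graph therefore realizes at most
$$2^{O(E(U+\log M))}\tag{3}$$
boolean output patterns on these inputs.

For the first claim, put $N=\sum_i2^{n_i}$. Consider the tuples in which every $f_i$ has an odd number of ones. There are $2^{N-q}\ge2^{N/2}$ of them, and each depends on all its input bits. Suppose they all have networks of size at most $S$. Then $S\ge\sum_in_i$. These networks have at most $S$ neurons, so there are $2^{O(S\log 2S)}$ choices of graph and outputs. A fixed set of $2^{\max_in_i}\le2^S$ inputs distinguishes all the tuples. By (3), $N=O(S^2)$.

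For the second claim, take the single function $f$ supplied by the first. A network for $f^{\times q}$ restricts to a network for $f$, and it has an edge leaving each of its $qn$ inputs. This gives the size bound.

Finally, every network with $n$ inputs, one output and at most $U$ neurons is a weighting of the complete acyclic graph on $U$ neurons. That graph has $E\le U(U+n+1)$ edges. If it realizes every function, then (3) gives $2^n=O((U+n)^3)$, so $U=\Omega(2^{n/3})$. A network for $f^{\times q}$ also needs $q$ output neurons. □

In particular, the worst-case size of $f^{\times q}$ is $\Theta(2^{n/2})$ throughout $1\le q\le2^{n/2}/n^3$. Its worst-case neuron count is $\Theta(2^{n/3})$ throughout $1\le q\le2^{n/3}/n^4$.

## 7. Open Questions

Theorems 4.1 and 6.1 determine the worst-case size for unrelated functions. For copies of one function, several questions remain.

1. Does $f^{\times q}$ always have size $O(2^{n/2}+qn)$? Our upper and lower bounds differ by a factor of at most $O(n^2)$.
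2. All our queries are available at the start. What size is needed when each query may depend on earlier answers?
3. Can the depth be reduced, at a proportional increase in size, while keeping the additional evaluations free?
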